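# HOW MANY PLAYERS CAN A TEAM CROSS-TRAIN? LOCK-IN UNDER EVERY POLICY

Claude

*Autonomous unpublished manuscript*

## Abstract

A team whose members improve at the positions they play, and which must always field a lineup close to its current best, can lose the ability to train anyone elsewhere. Anonymous (2026) found the tolerance below which this happens to the greedy policy. We determine what the best policy can do. For large teams of identical players, the threshold is half the greedy one, and we locate it up to an error exponentially small in the team size. Below it, when learning is gradual, the team has a capacity. No schedule teaches a second position to more than $(2+o(1))b/g$ players, where $b$ is the performance the team may give up at the start and $g$ is the gain from a first practice. If the floor is waived in one round, this bound is asymptotically attained, even when each of these players must learn any fixed number of positions. Without the waiver, three quarters of it is attained. The law extends to players with different concave learning curves, where one knapsack inequality describes the sets of players that can be cross-trained.

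## 1 Introduction

A coach who wants players to learn new positions has to train them during real matches. Each match must be played by a lineup nearly as strong as the best available, and each match makes the lineup just played stronger. Anonymous (2026) introduced a model of this feedback and showed that always fielding the best lineup can make every change unaffordable. That result leaves open whether a better coach could avoid the trap, and if so, for how many players.

Consider five players who start at skill $.40$ and close 15% of their gap to mastery with each practice. Greedy assignment locks them in unless the team tolerates a 24% decline. Alternating two lineups needs 18.4%. Now let Ana swap with each teammate in turn, and never let her play her own position. The best lineup always contains a weak spot, so the floor stays low while everyone learns. A tolerance of 13.7% is then enough to qualify all five players in all five positions. For large teams, we show that this schedule is essentially optimal.

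In general, with $n$ players, initial skill $\bar s$ and learning rate $\eta$, Anonymous (2026) identifies two tolerances:
$$\varepsilon^*=\frac{2(1-\bar s)}{n},\qquad \varepsilon_{\rm rot}=\frac{\eta(1-\bar s)}{\bar s+\eta(1-\bar s)}.$$
Greedy locks in below $\varepsilon^*$, and two-lineup rotation works from $\varepsilon_{\rm rot}$ upward. That paper proves lock-in for *every* policy only below $2\varepsilon_{\rm rot}/n$, which can be smaller than both by an unbounded factor. We address this gap with four contributions.

- **The threshold for large teams** is $(1-\bar s)/(n-1+\bar s)$, up to a relative error $ne^{1-\eta n}$, whenever $\eta\le\bar s/(2+\bar s)$ (Theorem 1).
- **A capacity law** limits every schedule, for players with different concave learning curves (Theorem 2). It is tight when one round is exempt from the floor, and within a factor $4/3$ otherwise (Theorem 3).
- **Further positions use no further capacity.** With that exemption, asymptotically as many identical players can learn many positions as can learn two (Theorem 4).
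- **The resulting threshold** is $(\tfrac12+o(1))\min\{\varepsilon_{\rm rot},\varepsilon^*\}$ with one exempt round, as $n\to\infty$ and $\eta\to0$ at any relative speed (Corollary 1).

**Relation to prior work.** The model and the two baseline thresholds are due to Anonymous (2026). Work on improving and rising bandits studies rewards that grow with use, with cumulative reward as the objective (Heidari et al., 2016; Song et al., 2026). Conservative bandits constrain performance against an external baseline (Wu et al., 2016). Here the baseline rises with the planner's own choices, and the question is how much can be learned at all. Appendix A gives further comparisons and credits the tools we use.

## 2 Model: Gains, Deficits and Budgets

There are $n$ players and $n$ positions. In round $t=0,1,\dots$ the planner fields a *lineup*, a perfect matching $M_t$. A player $i$ who has played position $r$ exactly $k$ times before round $t$ has skill
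$$s_{ir}(t)=F_i(\lambda k).$$
The step $\lambda>0$ sets the pace of learning. The curves $F_i$ come from a fixed finite family $\mathcal F$ of strictly increasing concave functions $F:[0,\infty)\to(0,1]$ with finite right derivative at $0$. A pair is *qualified* when its skill is at least the bar $\theta$, where $F(0)<\theta<F(\infty)$ for all $F\in\mathcal F$. A player is *cross-trained* when qualified in at least two positions.

The *standard team* is the symmetric, durable-skill team of Anonymous (2026). It has $F_i(x)=1-(1-\bar s)e^{-x}$ and $\lambda=-\ln(1-\eta)$, with $0<\bar s<\theta<1$.

The value of a lineup is $P(M,t)=\sum_i s_{i,M(i)}(t)$, and $P^*(t)=\max_M P(M,t)$.

**Definition 1 (Floor).** *The* deficit *in round $t$ is $\Delta_t=P^*(t)-P(M_t,t)$. The round is* floor-feasible *if $\Delta_t\le\varepsilon P^*(t)$, where $\varepsilon\in(0,1)$ is the tolerance. A schedule is floor-feasible if all its rounds are. It is* floor-feasible with a waiver *if all its rounds except possibly round 1 are.*

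For comparison, the preseason policy tested by Anonymous (2026) exempts ten rounds. A pair is *playable* in a round if some lineup containing it clears the floor.

Write $f_i=F_i-F_i(0)$, and call $a_{ir}(t)=s_{ir}(t)-F_i(0)\ge0$ the *gain* of a pair. Deficits depend only on gains. Two numbers will describe each player, the *first gain* $g_i=f_i(\lambda)$ and the *headroom* $h_i=f_i(\infty)$. We write $g(X)=\sum_{i\in X}g_i$. The permitted deficit $\varepsilon P^*(t)$ always lies between the *opening budget* and the *final budget*,
$$b_0=\varepsilon\sum_iF_i(0),\qquad b_\infty=\varepsilon\sum_iF_i(\infty).$$
For the standard team, $h=1-\bar s$, $g=\eta h$, $b_0=\varepsilon n\bar s$ and $b_\infty=\varepsilon n$.

## 3 When Every Policy Locks Players In

Fix a reference lineup and number the positions so that it is the identity. Call position $j$ the *home* of player $j$, and say that $j$ is *away* in $M$ if $M(j)\ne j$.

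**Lemma 1 (Cost of being away).** *Let $S$ be a set of players who are away in $M$. Let $E(M,S)$ consist of the pairs $(i,r)\in M$ with $i\in S$ or $r\in S$. This set has at most $2|S|$ pairs, none of them a home pair, and*
$$\sum_{j\in S}a_{jj}(t)\le\sum_{e\in E(M,S)}a_e(t)+P^*(t)-P(M,t).$$

Under greedy, moving a fully specialized player costs $2h$. Lemma 1 guarantees a cost of only $h$, and this smaller figure is the correct one. Put
$$\varepsilon^\circ=\frac{h}{n-h}=\frac{1-\bar s}{n-1+\bar s}.$$

**Theorem 1 (Threshold for large teams).** *Consider the standard team with $n\ge3$.*

*(a) If $\eta\le\bar s/(2+\bar s)$ and $\varepsilon\ge\varepsilon^\circ$, one floor-feasible schedule qualifies all $n^2$ pairs. From some round on, all pairs are also playable.*

*(b) If $\varepsilon<(1-ne^{1-\eta n})\varepsilon^\circ$, then in every floor-feasible schedule some player never leaves their round-0 position.*

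The schedule in (a) is Ana's, and we call her the *floater*. Both of its features keep $P^*$ down: the floater's own pair stays untrained, and no swap is trained ahead of the others. No waiver is used. For $n=50$, $\bar s=.40$ and $\eta=.15$, the theorem places the threshold between $.0112$ and $.0122$. The greedy threshold is $.024$.

## 4 How Many Players Can Escape?

Theorem 1(b) finds one trapped player, and it is informative only when $\eta n$ exceeds $1+\ln n$. A count of the trapped players, valid for all $n$, needs a second inequality.

**Lemma 2 (Learning outside the best lineup is paid for).** *For any schedule, let $p\le T$ and let $A$ be a best lineup in round $T$. Then*
$$\sum_{e\notin A}\big(s_e(T)-s_e(p)\big)\le\sum_{t=p}^{T-1}\Delta_t .$$

**Theorem 2 (Capacity bound).** *Fix $\mathcal F$, $\theta$ and $\gamma\in(0,1)$. There are $c,\lambda_0>0$ such that the following holds for all $\lambda\le\lambda_0$, all $n$ and all $\varepsilon$. Put $H=\lfloor c/\lambda^2\rfloor$, and take any schedule that is floor-feasible from some round $p\le c/\lambda$ onward. Then there is a set $Y$ of players with*
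$$g(Y)\le(2+\gamma)\,b_0$$
*such that:*

*(a) no player outside $Y$ is cross-trained by round $H$;*

*(b) every player $i\notin Y$ with $h_i\ge(1+\gamma)b_\infty$ holds a single position from round $H$ on and is never cross-trained.*

**Where the factor 2 comes from.** Stop at an early round $T$ and take the best lineup as home. By Lemma 2, the total gain away from home is at most about $b_0T$. By Lemma 1, players who later spend substantial time away need comparable gains on the pairs that replace their home pairs. Each such pair can be charged only once, so their home gains also total at most about $b_0T$. These players have gained about $g(Y)T$ in all, which gives $g(Y)\lesssim2b_0$.

The bound holds for each realized schedule. It therefore applies to every planner that respects the floor, whatever it observes and however it randomizes.

## 5 Can a Schedule Reach the Capacity?

Plain rotation overspends in alternate rounds, because all players are in their weaker position at the same time. Changing only the opening lineup staggers these rounds. Define a player's *shortfall* as their best skill minus their skill in the assigned position. The deficit is at most the total shortfall.

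**Lemma 3 (Staggered rotation).** *Let $A$ and $B$ be disjoint perfect matchings between a set $U$ of players and a set of $|U|$ positions, and let $\hat g=\max_{i\in U}g_i$. Consider the schedules $J,B,A,B,A,\dots$ on these players and positions.*

*(a) For some $J$, the total shortfall is at most $\frac12g(U)+4\hat g$ in every round except round 1.*

*(b) For some $J$, it is at most $\frac23g(U)+4\hat g$ in every round.*

**Theorem 3 (The capacity is attained).** *Fix $\mathcal F$, $\theta$ and $\gamma\in(0,1)$. There are $\lambda_0,N_0>0$ such that the following holds when $\lambda\le\lambda_0$ and $\min\{n,b_0/\lambda\}\ge N_0$. If a set $X$ of players satisfies*
$$\sum_{i\in X:\ h_i>(1-\gamma)b_\infty}g_i\le(2-\gamma)\,b_0,$$
*then one schedule, floor-feasible with a waiver, cross-trains every player in $X$. If the right side is replaced by $(\frac32-\gamma)b_0$, no waiver is needed.*

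With a waiver, and up to the margins $\gamma$, Theorems 2 and 3 say that $X$ can be cross-trained exactly when
$$\sum_{i\in X:\ h_i>b_\infty}g_i\le2b_0 .$$
A player whose headroom fits in the final budget uses no capacity, since a floater can reach that player later. Everyone else must be paid for out of the opening budget. Unavoidable lock-in therefore falls on the players with the most room to improve, and among them the fastest learners are the most expensive to protect.

There is also a gap in time. Staggered rotation cross-trains a set with $g(X)\le(2-\gamma)b_0$ in $O(1/\lambda)$ rounds. By Theorem 2(a), a set with $g(X)>(2+\gamma)b_0$ needs $\Omega(1/\lambda^2)$ rounds, even at tolerances where no position is ever permanently lost.

## 6 Beyond a Second Position

A player who rotates among $D$ positions has an average early shortfall of about $(1-1/D)g$. This suggests that the capacity should fall from $2b_0/g$ toward $b_0/g$ as $D$ grows. It does not.

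**Theorem 4 (Further positions use no further capacity).** *Fix $\bar s$, $\theta$ and $\gamma\in(0,1)$. There are $\eta_0,N_0>0$ such that the following holds for the standard team when $\eta\le\eta_0$ and $N:=\min\{n,2b_0/g\}\ge N_0$. One schedule, floor-feasible with a waiver, qualifies at least $(1-\gamma)N$ players in at least $\gamma N/20$ positions each.*

The schedule first arranges players in chains and teaches most of them two positions. Meanwhile, a small group of helpers covers some spare positions, which may become unplayable for the chain players. The helpers then specialize elsewhere. This lowers the cost of sending a chain player to a spare position. When that cost is nearly zero, the chains take over the spare positions and learn all of them.

For the standard team, let $N_D$ be the largest number of players that one schedule, floor-feasible with a waiver, can qualify in at least $D$ positions each. Given disjoint lineups $A$ and $B$, let $\varepsilon_c$ be the infimum of the tolerances at which one floor-feasible schedule qualifies all pairs of $A\cup B$. Define $\varepsilon_c^{\rm w}$ likewise with a waiver.

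**Corollary 1 (Phase diagram).** *Fix $\bar s$, $\theta$, $D\ge2$ and $\gamma\in(0,1)$. Let $n\to\infty$ and $\eta\to0$ at any relative speed.*

*(a) If $n\varepsilon/\eta\to\infty$, then*
$$\frac{N_D}{n}=\begin{cases}(1+o(1))\min\{1,\,2\varepsilon/\varepsilon_{\rm rot}\},&\varepsilon\le(1-\gamma)\varepsilon^*/2,\\[2pt] 1\ \text{ eventually},&\varepsilon\ge(1+\gamma)\varepsilon^*/2.\end{cases}$$

*(b) Uniformly in $A$ and $B$,*
$$\varepsilon_c^{\rm w}=\big(\tfrac12+o(1)\big)\min\{\varepsilon_{\rm rot},\varepsilon^*\},\qquad \varepsilon_c^{\rm w}\le\varepsilon_c\le(1+o(1))\min\{\tfrac23\varepsilon_{\rm rot},\tfrac12\varepsilon^*\}.$$

When $\varepsilon^*<\varepsilon_{\rm rot}$, the transition is discontinuous. The fraction of players who can be cross-trained grows linearly to $\varepsilon^*/\varepsilon_{\rm rot}$ and then jumps to one.

## 7 Conclusion

A planner can halve the tolerance that greedy assignment needs, but below the thresholds found here, lock-in is a property of the floor itself. The opening budget fixes how many players with large headroom can ever be cross-trained. In the standard team, those players can go on to learn many positions.

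The results assume durable skills and that each player has the same curve in every position. Two constants remain open. Without a waiver, we place the capacity constant only between $3/2$ and $2$. When $\varepsilon_{\rm rot}<\varepsilon^*$, the threshold for qualifying all $n^2$ pairs is determined only within an asymptotic factor of two, with upper bounds from round-robin and Theorem 1.

## A Related Work in Detail

**Lock-in.** Arthur (1989) showed how increasing returns make early choices permanent. For teams, Anonymous (2026) analyzes greedy and plain rotation, proves a freeze after one round, and examines other learning curves by simulation. Our Lemma 1 is a counterpart, for arbitrary histories, of that paper's deviation-cost lemma. The three-player cycles that finish the proof of Theorem 1(a) also appear in an example in its Appendix B.2.

**Workforce scheduling.** Pinker and Shumsky (2000) study the experience that cross-trained workers forgo. Sayın and Karabatı (2007) maximize skill improvement while keeping utility near its optimum, a constraint close to the floor, and evaluate the model computationally. The chains in Theorem 4 are those of process flexibility (Jordan & Graves, 1995; Jordan et al., 2004). We use them to release any chosen player for training.

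**Proof tools.** Lemma 2 telescopes the value of the current leader, as in analyses of follow-the-leader (Kalai & Vempala, 2005). The charging argument in Theorem 2 was suggested by ear decompositions (Lovász & Plummer, 1986). The weights in Theorem 4 are dual variables of the assignment problem (Kuhn, 1955).

## B Complete Proofs

Let $C$ and $c_0$ be the largest and smallest values of $F'(0)$ over $\mathcal F$. Let $\sigma=\min_{\mathcal F}F(0)$, and let $h_{\min}$ be the smallest headroom in $\mathcal F$. All four are positive, and $b_\infty\le b_0/\sigma$. By concavity, $f_i$ is subadditive, and one practice raises a skill of player $i$ by at most $g_i\le\lambda F_i'(0)\le C\lambda$.

For the standard team, write $q=1-\eta$ and $\psi(k)=1-q^k$. A pair practiced $k$ times has gain $h\psi(k)$.

### B.1 Proof of Lemma 1

Each $j\in S$ meets two pairs of $M$, one as a player and one as a position. Neither is a home pair, since $M(j)\ne j$. Remove $E(M,S)$ from $M$ and add the pairs $(j,j)$ for $j\in S$. The result is a partial matching. Complete it to a lineup in any way. Gains are nonnegative, so this lineup has value at least
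$$P(M,t)-\sum_{e\in E(M,S)}a_e(t)+\sum_{j\in S}a_{jj}(t),$$
and its value is at most $P^*(t)$. ∎

### B.2 Proof of Theorem 1

**Part (a).** Number the players and positions $0,\dots,m$, where $m=n-1\ge2$. *Swap $j$* exchanges players $0$ and $j$ and leaves everyone else at home. Play swaps $1,\dots,m$ cyclically. We measure gains and deficits in units of $h$.

*The best lineup.* Suppose swap $j$ has been played $k_j$ times before round $t$. The pairs $(0,j)$ and $(j,0)$ have gain $x_j=\psi(k_j)$, and $(j,j)$ has gain $y_j=\psi(t-k_j)$. All other gains are zero. Swap $j$ exceeds the identity by $2x_j-y_j=w(k_j)$, where
$$w(k)=2\psi(k)-\psi(t-k)$$
is increasing in $k$.

A lineup containing $(0,0)$ is no better than the identity. One containing $(0,j)$ and $(j,0)$ is no better than swap $j$. One containing $(0,j)$ and $(j',0)$ with $j\ne j'$ exceeds the identity by at most
$$(x_j-y_j)+(x_{j'}-y_{j'})\le\tfrac12\big(w(k_j)+w(k_{j'})\big).$$
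So the identity or a swap is best.

*Feasibility.* Let $k=\lfloor t/m\rfloor$. The swap about to be played has count $k$, and every swap has count $k$ or $k+1$. Its deficit $d$ is therefore $0$, $-w(k)$ or $w(k+1)-w(k)$, and it is $0$ when $t=0$. For $t\ge1$ it suffices to show $hd\le\varepsilon^\circ P^*(t)$, which is
$$(m+\bar s)\,d\le P^*(t).$$

Suppose $d=-w(k)$, and put $x=q^{t-k}$. Then $d\le1-x$. Each home pair with $j\ge1$ has at least $t-k-1$ practices, so its skill is at least $1-hx/q$. Since $\eta\le\bar s$, we have $h\le q$, and this skill is at least $1-x$. The identity then gives
$$P^*(t)\ge\bar s+m(1-x)\ge(m+\bar s)d.$$

Suppose $d=w(k+1)-w(k)$. Then $d\le3\eta\le\bar s+h\eta$, by the assumption on $\eta$. The opening lineup gives $P^*(t)\ge n(\bar s+h\eta)\ge(m+\bar s)d$.

*Qualifying every pair.* As $t\to\infty$, the skills of $(0,j)$, $(j,0)$ and $(j,j)$ tend to $1$ for all $j\ge1$. For distinct $i,j\ge1$, the pair $(i,j)$ lies in the lineup $i\to j$, $j\to0$, $0\to i$ with everyone else at home. The pair $(0,0)$ lies in the identity. Each of these lineups has just one unpracticed pair, so its value tends to $n-h$.

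Since $\varepsilon^\circ>h/n$, we have $n-h>(1-\varepsilon)n$. From some round on, these lineups and all swaps are therefore worth more than $(1-\varepsilon)n$. Skills never fall and $P^*\le n$, so they clear the floor in every continuation. They cover all pairs. Play each until its pairs qualify.

**Part (b).** Suppose $\varepsilon<\varepsilon^\circ$ and every player eventually leaves home, with the opening lineup as the reference. Let $z_t$ players leave for the first time in round $t\ge1$. Each has home gain $h\psi(t)$, and every other pair in their row or column is unpracticed.

If $z_t\ge1$, Lemma 1 gives $\Delta_t\ge z_th\psi(t)$. Also $M_t$ contains at least two unpracticed pairs, so $P(M_t,t)\le n-2h$. Hence
$$\varepsilon\ge\frac{\Delta_t}{P(M_t,t)+\Delta_t}\ge\frac{z_th\psi(t)}{n-2h+z_th\psi(t)}.\tag{1}$$
The right side increases with $z_t\psi(t)$ and equals $\varepsilon^\circ$ when $z_t\psi(t)=1$. Using $q^t\le1/(1+\eta t)$, we obtain
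$$z_t<1/\psi(t)\le1+1/(\eta t).$$

Let $T$ be the last round with $z_T\ge1$. Summing gives $n\le T+(1+\ln T)/\eta$. Thus $\eta T\ge\eta n-1-\ln n$ if $T\le n$, and this is trivial if $T>n$. So $\psi(T)\ge1-ne^{1-\eta n}$. By (1),
$$\varepsilon\ge\frac{h\psi(T)}{n-2h+h\psi(T)}\ge\psi(T)\,\varepsilon^\circ\ge(1-ne^{1-\eta n})\,\varepsilon^\circ.\qquad∎$$

### B.3 Proof of Lemma 2

Let $I_t$ be the total increase in skill in round $t$. All of it falls on $M_t$, so
$$P^*(t+1)\ge P(M_t,t+1)=P^*(t)-\Delta_t+I_t.$$
Summing over $p\le t<T$ gives
$$\sum_tI_t-\sum_t\Delta_t\le P^*(T)-P^*(p)\le P(A,T)-P(A,p).$$
The right side is the part of $\sum_tI_t$ that falls on $A$. Rearranging proves the lemma. ∎

### B.4 Proof of Theorem 2

*Constants.* Put $\alpha=\gamma/9$. Choose $\tau>0$ so small that $4C\tau<\gamma h_{\min}/(1+\gamma)$ and, for every $F\in\mathcal F$,
$$F(2\tau)<\theta,\qquad F(\tau)\le(1+\alpha)F(0),\qquad F(x)-F(0)\ge(1-\alpha)F'(0)x\quad(0\le x\le\tau).$$
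Set $T=\lfloor\tau/\lambda\rfloor$ and $K=\lfloor\alpha c_0T/(5C)\rfloor$. Both have order $1/\lambda$. We can therefore choose $c$, and then $\lambda_0$, so that
$$\max\{1,p\}\le K\le T,\qquad 2T<H\le\alpha\sigma KT.$$

Take a best lineup in round $T$ as the reference. Let $Y$ be the set of players who are away in at least $K$ of the rounds $T,\dots,H-1$.

*Step 1: gains away from home are small.* For each non-home pair put $z_e=s_e(T)-s_e(p)$, and let $Z=\sum_ez_e$. For $p\le t<T$ we have $\Delta_t\le\varepsilon\sum_iF_i(\tau)\le(1+\alpha)b_0$. Lemma 2 gives
$$Z\le(1+\alpha)b_0T.\tag{2}$$
By subadditivity, player $j$'s gains in round $T$ sum to at least $f_j(\lambda T)$. At most $C\lambda p\le C\lambda K$ of this was acquired before round $p$. Therefore
$$\sum_{j\in Y}f_j(\lambda T)\le\sum_{j\in Y}a_{jj}(T)+Z+C\lambda K|Y|.\tag{3}$$

*Step 2: home gains in $Y$ are small.* For $T\le t<H$, let $S_t$ contain each $j\in Y$ for whom $t$ is one of the first $K$ away rounds from round $T$ on. Let $E_t=E(M_t,S_t)$. Each $j\in Y$ lies in exactly $K$ of the sets $S_t$, so $\sum_t|E_t|\le2K|Y|$.

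Whenever a non-home pair $e=(i,r)$ is played, *both* player $i$ and player $r$ are away. If $e\in E_t$, one of these two players was away fewer than $K$ times in rounds $T,\dots,t-1$. So $e$ was played fewer than $K$ times in those rounds. This has two consequences:

- Each pair lies in at most $K$ of the sets $E_t$.
- If $e\in E_t$, then $a_e(t)\le z_e+C\lambda(p+K)\le z_e+2C\lambda K$.

Sum Lemma 1 over $T\le t<H$, using $a_{jj}(t)\ge a_{jj}(T)$ and $\Delta_t\le b_\infty$:
$$K\sum_{j\in Y}a_{jj}(T)\le KZ+4C\lambda K^2|Y|+Hb_\infty.\tag{4}$$

*Step 3: the bound on $Y$.* Since $Hb_\infty/K\le\alpha Tb_0$, inequalities (2)–(4) give
$$\sum_{j\in Y}\big(f_j(\lambda T)-5C\lambda K\big)\le(2+3\alpha)b_0T.$$
By the choices of $\tau$ and $K$, each summand is at least $(1-2\alpha)F_j'(0)\lambda T\ge(1-2\alpha)g_jT$. Hence
$$g(Y)\le\frac{2+3\alpha}{1-2\alpha}\,b_0\le(2+\gamma)b_0.$$

*Part (a).* A player $j\notin Y$ is away at most $T+K\le2T$ times before round $H$. Every non-home pair in row $j$ or column $j$ therefore has at most $2T$ practices. Since $F_j(2\tau)<\theta$, player $j$ can be qualified only at home.

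*Part (b).* Suppose also that $h_j\ge(1+\gamma)b_\infty$, and that $t$ is the first round from $H$ on in which $j$ is away. The non-home pairs in row and column $j$ have not been played since round $H$, so each has gain at most $2C\tau$. Lemma 1 with $S=\{j\}$ gives
$$f_j\big(\lambda(H-2T)\big)\le a_{jj}(t)\le4C\tau+\frac{h_j}{1+\gamma}.$$
The right side is a constant smaller than $h_j$. The left side tends to $h_j$ as $\lambda\to0$, because $\lambda(H-2T)\to\infty$. As $\mathcal F$ is finite, one small enough $\lambda_0$ makes this impossible for every curve. So $j$ stays home forever and, by (a), is never cross-trained. ∎

### B.5 Proof of Lemma 3

Label the positions so that $A$ is the identity on $U$. Round 0 has no shortfall. Leaving round 0 out of the count, $A$ and $B$ have each been played $k$ times before round $2k+1$. Before round $2k\ge2$ they have been played $k-1$ and $k$ times. Adding the opening practice gives these bounds on player $i$'s shortfall.

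| Opening position | Round 1 | Odd rounds $\ge3$ | Even rounds $\ge2$ |
|---|---|---|---|
| $J(i)=A(i)$ | $g_i$ | $g_i$ | $0$ |
| $J(i)=B(i)$ | $0$ | $0$ | $2g_i$ |
| neither | $g_i$ | $0$ | $g_i$ |

*(a)* If $|U|\le4$, take $J=A$. Otherwise order $U$ arbitrarily, and let $Q$ be the shortest prefix with $|Q|\ge4$ and $g(Q)\ge g(U)/2$. Then $g(Q)\le g(U)/2+4\hat g$. The pairs of $Q\times Q$ outside $A\cup B$ form a bipartite graph of minimum degree at least $|Q|-2\ge|Q|/2$. By Hall's theorem it has a perfect matching. Let $J$ be this matching on $Q$ and $A$ elsewhere. The total shortfall is at most $g(Q)$ in even rounds and $g(U\setminus Q)$ in odd rounds after round 1.

*(b)* List $U$ cycle by cycle, following $B$. Let $Q$ be the shortest prefix with $g(Q)\ge g(U)/3$. Let $J=B$ on $Q$, except that the last player of $Q$ takes the first position of that player's cycle. Let $J=A$ elsewhere. This is a permutation. The total shortfall is at most $g(U\setminus Q)+\hat g$ in odd rounds and $2g(Q)$ in even rounds. Both are at most $\frac23g(U)+2\hat g$. ∎

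### B.6 Proof of Theorem 3

*Constants.* Put $\rho=\gamma h_{\min}/6$. Choose $x_0$ such that, for every $F\in\mathcal F$,
$$F(x_0)\ge\max\{\theta,\ F(\infty)-\rho,\ (1-\gamma/4)F(\infty)\}.$$
Fix an integer $m\ge\max\{3,3Cx_0/\rho\}$. Let $T$ be the least multiple of $2m$ with $\lambda(T/2-1)\ge x_0$. Take $\lambda_0$ so small that $\lambda T\le3x_0$ and $mC\lambda\le\rho$.

Split $X$ into $U=\{i\in X:h_i>(1-\gamma)b_\infty\}$ and $V=X\setminus U$. Move at most $m+2$ players into $U$, taking one from outside $X$ if needed, so that $|U|\ne1$ and either $V=\emptyset$ or $|V|\ge m+2$. Choose $R\subset V$ with $|R|=m$ if $V\ne\emptyset$, and let $R=\emptyset$ otherwise. Put $Q=V\setminus R$.

*Phase 1: rounds $t<T$.* The players of $U$ follow Lemma 3 on their home positions, with $A$ the identity and $B$ any derangement. We use part (a) with a waiver and part (b) without. The players of $R$ rotate cyclically through their $m$ home positions. Everyone else stays home.

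In every round where the floor applies, the total shortfall is at most
$$(1-\gamma/2)b_0+(2m+6)C\lambda.$$
This is at most $b_0$ when $N_0$ is large. By round $T$ all of $U$ is cross-trained. If $V=\emptyset$, continue greedily and we are done.

*Phase 2: rounds $t\ge T$.* Now $V\ne\emptyset$, so $b_\infty\ge h_{\min}$. In the lineup of round $T-1$, every player outside $R$ holds a position that they have now practiced at least $T/2$ times. Also $\varepsilon m\le mb_\infty/(n\sigma)\le\gamma b_\infty/4$ for large $n$. So throughout this phase,
$$\varepsilon P^*(t)\ge(1-\gamma/4)(b_\infty-\varepsilon m)\ge(1-\gamma/2)b_\infty.\tag{5}$$

The players of $U$ now stay in $B$, where their shortfall is zero. Call one member of $R$ player $0$. The other members rotate through their own $m-1$ home positions, with total shortfall at most $mC\lambda\le\rho$.

Player $0$ floats over $Q$. Let $k_j$ count the swaps so far between $0$ and $j\in Q$, and put
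$$w_j=f_0(\lambda k_j)+f_j(\lambda k_j)-h_j.$$
In each round, player $0$ swaps with a $j$ that minimizes $w_j$. All remaining players stay home.

Let $\Omega=\max\{0,\max_jw_j\}-\min_jw_j$. Initially $\Omega=\max_{j\in Q}h_j$. Each round raises a smallest $w_j$ by at most $2C\lambda\le h_{\min}$, so the new $\Omega$ is at most $\max\{\Omega,h_{\min}\}$. Thus $\Omega\le(1-\gamma)b_\infty$ always.

*The deficit in Phase 2.* Put $\Sigma=\sum_{j\in Q}a_{jj}(t)$, and note that $h_j-\rho\le a_{jj}(t)\le h_j$. In the lineup played, the players of $\{0\}\cup Q$ have total gain at least $\Sigma+\min_jw_j$.

Consider these players in any lineup. Each $i\in Q$ has gain at most $a_{ii}(t)$, except that one who takes position $0$ may have up to $\rho$ more. If player $0$ takes a position outside $Q$, their gain is at most $C\lambda T/m\le\rho$. If player $0$ takes position $j\in Q$, then players $0$ and $j$ together have gain at most $w_j+h_j\le w_j+a_{jj}(t)+\rho$. The total is therefore at most $\Sigma+\max\{0,\max_jw_j\}+2\rho$.

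Adding the shortfall of all other players gives
$$\Delta_t\le\Omega+3\rho\le(1-\gamma/2)b_\infty.$$
By (5), the round is floor-feasible.

*Qualification.* Each $w_j$ is below $h_0$ and tends to $h_0$ as $k_j\to\infty$. Since a minimizer is always chosen, every $j\in Q$ is chosen infinitely often. Each $j\in Q$ qualifies at home and at position $0$. Player $0$ qualifies in $|Q|\ge2$ positions. The other members of $R$ qualify in $m-1\ge2$ positions. ∎

### B.7 Proof of Theorem 4

We measure gains and deficits in units of $h$. One practice then raises a gain $x$ by $\eta(1-x)$. Write the bar in these units as $(\theta-\bar s)/h=1-2\mu$, where $0<\mu<1/2$. Set
$$L=\lceil10/\gamma\rceil,\qquad G=2\Big\lfloor\frac{N}{2(L+8)}\Big\rfloor,\qquad\kappa=\frac{\mu}{L(L+1)G},\qquad\eta_0=\frac{\mu}{20}.$$
We will qualify $G(L+1)$ players in $G$ positions each, with deficit at most $G(L/2+4)\eta$ in every round except round 1. In the original units this deficit is at most $gN/2\le b_0$. For large $N$ we have $G(L+1)\ge(1-\gamma)N$ and $G\ge\gamma N/20$, so the theorem follows.

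*Layout.* We use the following players and positions.

- There are $G$ *chains*. Each has players $0,\dots,L$ and positions $1,\dots,L$. Its *links* join position $r$ to players $r-1$ and $r$. When any one player *steps out*, there is exactly one way to fill the chain's positions by links.
- There are $G$ *spare* positions.
- There are two *helper groups*. Each has $G$ players and their $G$ home positions.

This uses $G(L+3)\le n$ players and as many positions. The remaining players keep fixed positions. They contribute no deficit, and we ignore them. Chains, spare positions and the members of each helper group are indexed modulo $G$.

**Stages 1 and 2: the schedule.** In even rounds, player $0$ of each chain steps out and the first helper group is *open*. In odd rounds, player $L$ steps out and the second group is open. With $u=\lfloor t/2\rfloor$:

- The player who steps out of chain $v$ takes position $v+u$ of the open group.
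- Helper $v$ of the open group takes spare position $v+u$.
- Helper $v$ of the other group takes position $v+u$ of that group in Stage 1, and stays home in Stage 2.

There is one exception. In round 0, in half of the chains, players $1,\dots,L$ fill the positions by a cyclic shift of two, which uses no link.

Stage 1 consists of the rounds before $T_1$, the least multiple of $2G$ with $q^{T_1/2-1}\le\kappa$. From round $T_1$ on, every link has gain at least $1-\kappa$.

Let $z=\psi(\lfloor t/(2G)\rfloor)$. In both stages, the pairs used by the first two rules have gains in $[z,z+\eta]$. Put $\ell=z$ in Stage 1. From round $T_1$ on, let $\ell$ be the smallest home gain of a helper. All pairs within a helper group have equal counts in round $T_1$, and afterwards the home counts of helpers differ by at most one. So in both stages, every pair within a helper group has gain at most $\ell+\eta$, and those being played have gain at least $\ell$.

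Stage 2 continues while $\ell<2z$. Stage 3 begins at the first round $T_2\ge T_1$ with $\ell\ge2z$. This happens by round $2T_1$. Indeed, if Stage 2 ran that long, we would have $\ell\ge1-\kappa\ge1/2$ and
$$z\le\frac{\eta T_1}{G}\le\frac{2\ln(1/\kappa)+2}{G}+2\eta\le\frac14$$
for large $G$, since $\ln(1/\kappa)=\ln G+O(1)$.

**Stages 1 and 2: the deficit.** Put $y=z-\ell/2\in[0,z]$. Assign weights as follows:

- $y$ to every chain player and every spare position;
- $\ell/2+\eta$ to every helper and every helper position;
- $\max_ia_{ir}-y$ to each chain position $r$.

The last weight is nonnegative, because $\max_ia_{ir}\ge\psi(\lfloor t/2\rfloor)\ge z$. By the bounds above, the gain of every practiced pair is at most the sum of its two weights. The same holds for unpracticed pairs, as the weights are nonnegative. So the total weight bounds the gain of every lineup. The deficit is thus at most the sum, over the pairs played, of their two weights minus their gain.

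The three rules contribute at most $G\eta$, $G\eta$ and $2G\eta$ to this sum. A chain position contributes its largest gain minus the gain of its current occupant. Its practice counts follow the first row of the table in B.5 in half of the chains, and the third row in the other half. Chain positions therefore contribute at most $GL\eta/2$ except in round 1. The total is at most $G(L/2+4)\eta$.

**Stage 3: the schedule.** All helpers stay home. Time is divided into blocks of $G$ rounds. In each block one player of each chain steps out. The one from chain $v$ takes spare position $v+u$ in round $u$ of the block, and so practices every spare position once.

Within a chain, let $k_i$ be the number of completed blocks in which player $i$ stepped out. Let $\beta_i$ be the current total gain of the links used when $i$ steps out, and put
$$V_i=\beta_i+\psi(k_i).$$
At the start of each block, a player with the smallest $V_i$ is chosen to step out. The stage ends at the first block boundary at which $\psi(k_i)\ge1-\mu$ for some player of some chain. After that we play greedily.

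**Claim.** *At every block boundary of Stage 3, the values $V_i$ within a chain differ by at most $3\eta$.*

In round $T_2$ the two links of each position have counts differing by at most one. So the $V_i$ differ by at most $L\eta\kappa\le\eta$. A block raises each $\beta_i$ by at most
$$\omega:=GL\eta\kappa=\eta\mu/(L+1).$$
It raises the chosen player's $\psi(k_i)$ by an amount in $[\eta\mu,\eta]$.

In any $L+1$ consecutive blocks, either every player is chosen or some player is chosen twice. In both cases $\min_iV_i$ rises by at least $\eta\mu$. Over $b$ blocks it therefore rises by at least $b\omega-\eta\mu$.

At the start of the stage, and just after any block in which $i$ is chosen, $V_i$ exceeds the minimum by at most $\eta+\omega\le2\eta$. During $b$ further blocks in which $i$ is not chosen, $V_i$ rises by at most $b\omega$. Its excess is then at most $2\eta+\eta\mu\le3\eta$. This proves the claim.

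**Stage 3: the deficit.** Take any lineup. First consider its pairs that contain a helper or a helper position. A pair containing exactly one of these has gain at most $z(T_2)+\eta\le\ell/2+\eta$. A pair containing both has gain at most $\ell+\eta$. Together these pairs contribute at most $2G\ell+4G\eta$, whereas the helpers in our lineup contribute at least $2G\ell$.

All remaining gain belongs to chain players in chain or spare positions. Fix a chain, and suppose $j\ge1$ of its players are not on links. Each such player $i$ contributes at most $\psi(k_i)+\eta\le1-\mu+\eta$ to this remaining gain. Fix one of them, $i$.

If $j=1$, the chain contributes at most $V_i+\eta$. If $j\ge2$, the other $L$ players contribute at most
$$L-\mu+\eta\le L-L\kappa\le\beta_i,$$
so the same bound holds.

Let $V_{\min}$ be the chain's minimum at the start of the block. By the claim, $V_i+\eta\le V_{\min}+4\eta+\omega\le V_{\min}+5\eta$ throughout the block. In our lineup the chain contributes at least $V_{\min}$. The deficit is therefore at most $9G\eta\le G(L/2+4)\eta$.

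**Qualification.** When Stage 3 ends, the claim shows that the values $\psi(k_i)$ within a chain differ by at most $3\eta+L\kappa\le\mu/2$. In the chain that ended the stage, they are all at least $1-3\mu/2$. Every chain has the same sum $\sum_ik_i$, so every chain has a player with $\psi(k_i)\ge1-3\mu/2$. Hence every chain player has $\psi(k_i)\ge1-2\mu$ and is qualified in all $G$ spare positions. ∎

### B.8 Proof of Corollary 1

As $\eta\to0$, we have $\lambda\sim\eta$ and $2b_0/g\sim2n\varepsilon/\varepsilon_{\rm rot}$. Also $h/b_\infty=\varepsilon^*/(2\varepsilon)$, and $\varepsilon^\circ\sim\varepsilon^*/2$ as $n\to\infty$.

*(a)* If $\varepsilon\le(1-\gamma)\varepsilon^*/2$, then $h\ge(1+\gamma')b_\infty$ for every $\gamma'\in(0,\gamma]$. Theorem 2(b), with $p=2$ and $\gamma'$ arbitrarily small, gives the upper bound. Theorem 4 gives the lower bound, since $N\to\infty$. If $\varepsilon\ge(1+\gamma)\varepsilon^*/2$, Theorem 1(a) eventually applies.

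*(b)* Fix $\gamma'\in(0,1)$ and suppose $\varepsilon\le\frac{1-\gamma'}{2}\min\{\varepsilon_{\rm rot},\varepsilon^*\}$. By Theorem 2(b), eventually fewer than $n$ players can be cross-trained, even with a waiver. This is the lower bound on $\varepsilon_c^{\rm w}$, and $\varepsilon_c^{\rm w}\le\varepsilon_c$ by definition.

Theorem 1(a) gives $\varepsilon_c\le\varepsilon^\circ$. Lemma 3, applied to the whole team, qualifies $A\cup B$ when $\varepsilon n\bar s\ge(n/2+4)g$ with a waiver, and when $\varepsilon n\bar s\ge(2n/3+4)g$ without one. Since $g/\bar s\sim\varepsilon_{\rm rot}$, these are the stated upper bounds. ∎
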